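# Monomial Bases of Logarithmic Size in the Sum-of-Squares Approximations to Robust Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the region-dividing sum-of-squares approximation to a robust semidefinite program that depends polynomially on parameters in a box. The known sparse monomial bases grow at least linearly with the degree, and their error bound is linear in the radius of the division. We construct bases whose size is linear in the number of parameters plus the binary length of the exponents. For strictly feasible problems with an attained optimum, the error with these bases is at most quadratic in the radius, once the radius is small. Under a second-order nondegeneracy condition, moderately enlarged bases give zero error on all sufficiently fine divisions. Among monomial bases, the logarithmic growth in the degree cannot be improved. With two or more parameters, no fixed monomial bases improve the quadratic order in general.**

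## I. Introduction

In a robust semidefinite program (robust SDP), a linear matrix inequality (LMI) has to hold for every value of an uncertain parameter. When the dependence on the parameter is polynomial, this requirement can be replaced by a sum-of-squares (SOS) certificate [16]. The resulting conservatism can be reduced by raising the degree of the certificate; optimal rates for scalar problems were recently announced in [17]. It can also be reduced by dividing the parameter region while keeping the monomial bases fixed [7], [11]. This paper concerns the second method.

To our knowledge, the smallest monomial bases with a proved error bound for this method are those of Jennawasin [6]. Following Oishi and Isaka [13], they are built from all lattice points of a rectilinear Steiner arborescence that joins the origin to the exponents of the constraint. The main theorem of [6] bounds the error by a constant times the maximum radius of the division. An arborescence that reaches a monomial of degree $d$ has more than $d$ points, however sparse the constraint is.

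We show that on a long straight piece of the arborescence only logarithmically many points are needed. Let $p$ be the number of parameters and $\ell(S)$ the total number of binary digits in the exponents of the constraint. The results are as follows.

1. For a strictly feasible problem with an attained optimum, $O(\ell(S)+p)$ monomials give an error of second order in the radius, with explicit constants. On suitably graded divisions, the degree drops out of the error bound, and for fixed $p$ the number of subregions is polylogarithmic in the degree (Theorem 1).
2. Under a second-order nondegeneracy condition, $O(p(\ell(S)+p))$ monomials give zero error on every sufficiently fine division (Theorem 2).
3. For fixed $p$ and a fixed number of terms, the order $\log d$ of the basis size is optimal for every support. For $p\ge2$, no fixed monomial bases improve the second order in general (Theorem 3).

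Several ingredients have precedents. Second-order convergence under subdivision is familiar for Taylor models [3], and Oishi and Alamo [12] approximate robust SDPs through DC representations without monomial bases. The issue here is to obtain second order from very few monomials, common to all subregions. Midpoint relations between exponents are the basis of Reznick's mediated sets [15], which give short certificates for circuit polynomials [8]. For general sparse polynomials in one variable, Averkov and Scheiderer [1] give an exact description by $O(d)$ small LMIs. Finite convergence under second-order conditions is known when the degree of the certificate is raised [5], [10], and exactness on small trust regions is studied in [4]. Our lower bounds adapt the determinant argument of Morgenstern [9] and the counting argument for addition chains [14]. The main new tool is a maximum principle for second differences of monomials on a geometrically graded set of exponents (Lemma 2).

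Section II recalls the approximation. Section III gives the construction, the theorems and their proofs. Section IV contains an example, and Section V concludes.

We write $e_i$ for the $i$th unit vector and $|\alpha|=\sum_i\alpha_i$ for $\alpha\in\mathbb Z_+^p$. For other vectors, $|\cdot|$ is the Euclidean norm. For a matrix, $\|A\|$ is the spectral norm and $A^\dagger$ is the pseudoinverse. The number of binary digits of $a\in\mathbb Z_+$ is $\ell(a)=\lceil\log_2(a+1)\rceil$. A *box* is a product of compact intervals of positive length. We put $0^0=1$.

## II. Preliminaries

### A. Cones of SOS certificates

Monomial bases are specified by a tuple $U=(U_0,\dots,U_p)$ of finite subsets of $\mathbb Z_+^p$. Let $\mathbb R[U_i]$ be the span of $\{\theta^\gamma:\gamma\in U_i\}$. For a box $B=\prod_i[\underline\theta_i,\overline\theta_i]$, put $g_0=1$ and $g_i=(\theta_i-\underline\theta_i)(\overline\theta_i-\theta_i)$. Let $Q^m(B;U)$ be the convex cone of all matrices

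$$\sum_{i=0}^p g_i(\theta)\,Y_i(\theta)^{\mathrm T}Y_i(\theta),$$

where $Y_i$ has $m$ columns and entries in $\mathbb R[U_i]$. Membership is an SDP constraint with Gram matrices of orders $m|U_i|$ [16], and the cone grows with $U$. We write $Q$ for $Q^1$. Four standard facts will be used.

**(Q1)** If $f\in Q(B;U)$ and $A\succeq O$, then $fA\in Q^m(B;U)$. Hence, if $f_0\pm f\in Q(B;U)$ and $A$ is symmetric, then

$$f_0\|A\|I+fA=\tfrac12(f_0+f)(\|A\|I+A)+\tfrac12(f_0-f)(\|A\|I-A)\in Q^m(B;U).$$

**(Q2)** The cone $Q(B;U)$ is closed, because integration over $B$ bounds the Gram matrices along any convergent sequence. Thus $f\in Q(B;U)$ if and only if $L(f)\ge0$ for all $L\in Q(B;U)^*$, the set of linear functionals on $\mathbb R[\theta]$ that are nonnegative on the cone.

**(Q3)** Suppose that $0,e_i\in U_0$ and $0\in U_i$. By the Markov–Lukács theorem, every polynomial in $\theta_i$ alone of degree at most two that is nonnegative on $B$ belongs to $Q(B;U)$.

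**(Q4)** A rescaling $\theta_i=b_i\theta_i'$ with $b_i>0$ maps $Q^m(B;U)$ onto the cone of the rescaled box with the same $U$.

### B. The region-dividing approximation

We consider the robust SDP

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,\theta)=\sum_{\alpha\in S}F_\alpha(x)\theta^\alpha\succeq O,\quad\forall\theta\in\Theta. \tag{1}$$

Here the $F_\alpha(x)$ are symmetric $m\times m$ matrices affine in $x$, the *support* $S\subset\mathbb Z_+^p$ is finite, and $\Theta$ is a box. By (Q4), we may and do assume $\Theta\subseteq[-1,1]^p$. Let $w$ be the length of the shortest side of $\Theta$, and let $v_{\rm opt}$ be the optimal value. Put

$$d=\max_{\alpha\in S}|\alpha|\ge1,\qquad \ell(S)=\sum_{\alpha\in S}\sum_{i=1}^p\ell(\alpha_i).$$

A *division* $\Delta$ is a finite family of boxes, called subregions, with disjoint interiors and union $\Theta$. Its *maximum radius* $\overline{\rm rad}\,\Delta$ is half the length of the longest side of any subregion. The approximate problem of [6], [7] is

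$$P(\Delta):\quad\text{minimize } c^{\mathrm T}x\quad\text{subject to}\quad F(x,\cdot)\in Q^m(B;U),\quad\forall B\in\Delta .$$

It always satisfies $\inf P(\Delta)\ge v_{\rm opt}$.

A *rectilinear Steiner arborescence* for $S$ is a directed tree rooted at $0$, with arcs of the form $\gamma\to\gamma+e_i$, whose vertex set $V$ contains $S$. The bases of [6] are

$$U_0=V+\{0,e_1,\dots,e_p\},\qquad U_1=\dots=U_p=V. \tag{2}$$

Theorem 1 of [6] assumes that (1) is strictly feasible and has bounded level sets. It states that these bases give $\inf P(\Delta)-v_{\rm opt}\le C\,\overline{\rm rad}\,\Delta$ for all sufficiently fine divisions.

## III. The Proposed Approach

### A. Constructing bases of logarithmic size

We first select points on a line. For integers $\lambda\ge1$, $j\ge0$ and $k$, put

$$\lambda_j=\lfloor\lambda/2^j\rfloor,\qquad\rho_j(k)=\min\{k,\lambda_j-k\}.$$

Thus $\rho_j(k)$ counts the steps from $2^jk$ to the nearer end of the grid $2^j\mathbb Z\cap[0,\lambda]$. Directly from the definition,

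$$|\rho_j(k+1)-\rho_j(k)|\le1,\qquad\rho_{j+1}(k)=\lfloor\rho_j(2k)/2\rfloor. \tag{3}$$

Define

$$\Lambda(\lambda)=\{2^jk: j\ge0,\ 0\le\rho_j(k)\le14\},$$

$$\Lambda'(\lambda)=\{k\in\mathbb Z:0\le k<\lambda,\ \ k\le5\text{ or }k\ge\lambda-6\}.$$

The set $\Lambda(\lambda)$ contains $0$, $\lambda$, and both $k$ and $k+1$ for every $k\in\Lambda'(\lambda)$.

**Lemma 1:** (a) The set $\Lambda(\lambda)$ has at most $15\,\ell(\lambda)$ nonzero elements.

(b) Every $a\in\Lambda(\lambda)$ with $0<a<\lambda$ is the midpoint of two distinct elements of $\Lambda(\lambda)$.

*Proof:* By (3), an element $2^jk$ of $\Lambda(\lambda)$ with $k$ odd satisfies $0\le\rho_j(k)\le14$. This forces $j<\ell(\lambda)$ and leaves at most $7+8$ odd values of $k$ for each $j$. This proves (a).

For (b), take the largest $j$ such that $a=2^jk$ with $k$ an integer and $\rho_j(k)\ge1$. If $k$ is odd, then $k\pm1$ are even and $0\le\rho_j(k\pm1)\le15$, so $0\le\rho_{j+1}((k\pm1)/2)\le7$. If $k$ is even, then maximality and (3) give $\rho_j(k)=1$, so $0\le\rho_j(k\pm1)\le2$. In both cases $a\pm2^j\in\Lambda(\lambda)$. ∎

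A *segment* is a triple $(\beta,i,\lambda)$ with $\beta\in\mathbb Z_+^p$, $1\le i\le p$ and an integer $\lambda\ge1$. Its *tail* is $\beta$ and its *head* is $\beta+\lambda e_i$. The *nodes* of a finite set $\mathcal E$ of segments are the origin and the heads. We call $\mathcal E$ a *skeleton* for $S$ if every tail and every element of $S$ is a node. The proposed bases are

$$\begin{aligned}U_0&=\{0,e_1,\dots,e_p\}\cup\{\beta+ae_i:(\beta,i,\lambda)\in\mathcal E,\ a\in\Lambda(\lambda)\},\\ U_i&=\{0\}\cup\{\beta+ae_i:(\beta,i,\lambda)\in\mathcal E,\ a\in\Lambda'(\lambda)\},\qquad i=1,\dots,p.\end{aligned} \tag{4}$$

Put $\ell(\mathcal E)=\sum_{(\beta,i,\lambda)\in\mathcal E}\ell(\lambda)$. Lemma 1 gives

$$|U_0|\le1+p+15\,\ell(\mathcal E),\qquad\sum_{i=1}^p|U_i|\le p+12\,|\mathcal E|. \tag{5}$$

Two choices of skeleton are of interest.

- The *coordinate skeleton* consists of the segments $((\alpha_1,\dots,\alpha_{i-1},0,\dots,0),i,\alpha_i)$ with $\alpha\in S$ and $\alpha_i>0$. It satisfies $|\mathcal E|\le\ell(\mathcal E)\le\ell(S)$. The total size of (4) is then at most $27\,\ell(S)+2p+1$.
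- Any rectilinear Steiner arborescence becomes a skeleton when it is cut at its bends, its branchings and the points of $S$. The sets (4) are then subsets of the sets (2).

### B. Error bounds, exactness and optimality

**Assumption 1:** (a) There are $\bar x$ and $\eta>0$ with $F(\bar x,\theta)\succeq\eta I$ on $\Theta$. (b) Problem (1) has an optimal solution $x^*$.

This follows from the assumption of [6], since nonempty bounded level sets are compact. Put

$$\kappa_q=\max_{x\in\{x^*,\bar x\}}\ \sum_{\alpha\in S\setminus\{0\}}|\alpha|^q\,\|F_\alpha(x)\|,\qquad q=0,2.$$

Call a division *$\tau$-graded* if every side $[a,a']$ of every subregion satisfies

$$a'-a\le\tau\,\bigl(1-\max\{|a|,|a'|\}+1/d\bigr).$$

The main result is the following.

**Theorem 1:** Let Assumption 1 hold, and let $U$ contain the bases (4) of some skeleton for $S$. Suppose that either

(a) $\overline{\rm rad}\,\Delta\le w/(4p)$ and $\varepsilon=(2p+4)\,\kappa_2\,(\overline{\rm rad}\,\Delta)^2$, or

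(b) $\Delta$ is $\tau$-graded with $\tau\le w/(8p)$, and $\varepsilon=23(p+2)\,\kappa_0\,\tau^2$.

If $\varepsilon\le\eta$, then

$$0\le\inf P(\Delta)-v_{\rm opt}\le\frac{c^{\mathrm T}(\bar x-x^*)}{\eta}\,\varepsilon .$$

*Remark 1:* The theorem applies in particular to the bases (2). The approximate problem of [6] therefore already has an error of second order.

*Remark 2:* Cut each axis at $0$ and at $\pm\bigl(1-((1+\tau)^k-1)/d\bigr)$ for the integers $k\ge0$ with $(1+\tau)^k<d+1$. This gives a $\tau$-graded division with at most $\bigl(2\lceil\ln(d+1)/\ln(1+\tau)\rceil\bigr)^p$ subregions. For fixed $p$ and $\tau$, the coordinate skeleton thus gives an SDP whose numbers of variables and constraints are polynomial in $m$, $|S|$, $\log(d+1)$ and the dimension of $x$.

The error vanishes altogether when the optimum is nondegenerate in the following sense.

**Assumption 2:** Problem (1) has an optimal solution $x^*$ such that $G=F(x^*,\cdot)$ satisfies the conditions below at every $z\in\Theta$ where $G(z)$ is singular. Let the columns of $K$ be a basis of $\ker G(z)$, and put $G_i=\partial_iG(z)$ and $G_{ik}=\frac12\partial_i\partial_kG(z)$. Let $\mathcal I$ be the set of $i$ for which $z_i$ is an endpoint of the $i$th side of $\Theta$, with $s_i=1$ at the lower endpoint and $s_i=-1$ at the upper one.

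(a) $s_iK^{\mathrm T}G_iK\succ O$ for all $i\in\mathcal I$.

(b) The block matrix $\bigl[K^{\mathrm T}(G_{ik}-G_iG(z)^\dagger G_k)K\bigr]_{i,k\notin\mathcal I}$ is positive definite or empty.

When the kernel is one-dimensional, these are strict complementarity and second-order sufficiency for minimizing the smallest eigenvalue of $G$ over $\Theta$.

To enlarge the bases, add to a skeleton the segment $(0,i,\lambda)$ for each of its segments $(\beta,i,\lambda)$. Form the bases $U$ of the new skeleton by (4), and put

$$U_i^+=U_i+\{0,e_1,\dots,e_p\},\qquad i=0,\dots,p.$$

For the coordinate skeleton, the total size of $U^+$ is $O(p(\ell(S)+p))$ by (5).

**Theorem 2:** Under Assumption 2, there is $r_0>0$ such that, with the bases $U^+$, every division with $\overline{\rm rad}\,\Delta\le r_0$ satisfies $\inf P(\Delta)=v_{\rm opt}$.

We finally state lower bounds. For a support $S\ni0$, consider minimizing $x$ subject to $x-\sum_{\alpha\in S\setminus\{0\}}\theta^\alpha\ge0$ on $[0,1]^p$. Let $N(S)$ be the least number of distinct nonconstant monomials in any bases $U$ that make $P(\Delta)$ feasible for at least one division.

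**Theorem 3:** (a) Every $k\times k$ submatrix $\Sigma$ of the matrix whose rows are the elements of $S$ satisfies $|\det\Sigma|\le4^{N(S)}8^{k/2}$.

(b) At most $\bigl((N+1)^2(2p+1)\bigr)^{2N+s}$ supports $S\ni0$ with $s$ nonzero elements satisfy $N(S)\le N$.

(c) Let $p\ge2$, and minimize $x$ subject to $x+\theta_1\theta_2\ge0$ on $[0,1]^p$. For every $U$ there is $C_U>0$ such that every division into equal cubes has error at least $C_U(\overline{\rm rad}\,\Delta)^2$.

*Remark 3:* Part (a) with $k=1$ gives $N(S)\ge\frac12\log_2(d/p)-\frac34$. For fixed $p$ and $|S|$, the size $O(\log d)$ is therefore optimal for every support. For $S=\{0,d_1e_1,\dots,d_pe_p\}$ with all $d_i\ge4$, taking $k=p$ gives $N(S)\ge\ell(S)/12$. This matches our construction within an absolute factor.

*Remark 4:* Consider supports with $s\le2^{pb/2}$ nonzero elements whose entries have at most $b$ binary digits, where $pb\ge4$. With $H=spb$, there are at least $2^{H/4}$ such supports, and each has $\ell(S)\le H$. By (b), at least half of them have $N(S)+s=\Omega(H/\log H)$.

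### C. Proof of the main theorem

The proof has three stages. Lemma 2 controls a long segment from its two ends. Lemma 3 propagates this control along the skeleton and certifies the Taylor remainder of $F$. Proposition 1 then certifies the affine part.

Put $\Gamma(\lambda)=\{2^j,\ 2^j\lambda_j:0\le j<\ell(\lambda)\}$. This is a subset of $\Lambda(\lambda)$ that contains $\lambda$.

**Lemma 2:** Let $(v_a)_{a\in\Lambda(\lambda)}$ lie in a real vector space with a positive semidefinite symmetric bilinear form, and suppose that $\langle v_a,v_b\rangle$ depends only on $a+b$. Let $M\ge0$ satisfy

$$\|v_{k-1}-2v_k+v_{k+1}\|\le M\qquad\text{whenever }1\le\rho_0(k)\le5 .$$

Then

$$\|v_a-v_0-a(v_1-v_0)\|\le\binom a2M\qquad\text{for all }a\in\Gamma(\lambda).$$

*Proof:* The case $\lambda=1$ is trivial, so let $\lambda\ge2$. Put

$$D_j(k)=4^{-j}\bigl(v_{2^j(k-1)}-2v_{2^jk}+v_{2^j(k+1)}\bigr)$$

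whenever the three indices belong to $\Lambda(\lambda)$. Here $k$ may be a half-integer. For fixed $j$, the product $\langle D_j(k),D_j(k')\rangle$ depends only on $k+k'$. We also have the two-scale relation

$$D_{j+1}(k)=\tfrac14D_j(2k-1)+\tfrac12D_j(2k)+\tfrac14D_j(2k+1) \tag{6}$$

whenever the right-hand side is defined.

*Step 1: a maximum principle.* Call an integer pair $(j,k)$ *admissible* if $1\le\rho_j(k)\le4$, or if $\rho_j(k)=5$ and $k$ is even. Let $\mu$ be the maximum of $\|D_j(k)\|$ over the finitely many admissible pairs, and call a maximizing pair *extremal*. We claim that $\mu\le M$. We may assume $\mu>0$, and it suffices to find an extremal pair with $j=0$. Let $(j,k)$ be extremal and put $\rho=\rho_j(k)$.

(i) Suppose that $\rho\in\{2,3\}$, or that $\rho=4$ and $k$ is odd. Then both pairs $(j,k\pm1)$ are admissible, and

$$\mu^2=\langle D_j(k-1),D_j(k+1)\rangle .$$

By the Cauchy–Schwarz inequality both are extremal. One of them has $\rho_j=\rho-1$.

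(ii) Suppose that $\rho=1$ and $j\ge1$. By (3), $\rho_{j-1}(2k)\in\{2,3\}$. Hence (6) writes $D_j(k)$ as a convex combination of the vectors of three admissible pairs. All three are extremal, and in particular so is $(j-1,2k)$.

(iii) Suppose that $\rho\in\{4,5\}$, $k$ is even and $j\ge1$. Then $8\le\rho_{j-1}(2k)\le11$. So $\Lambda(\lambda)$ contains $2^{j-1}(2k+t)$ for all integers $|t|\le3$, and it also contains $2^j(k\pm2)$. The vectors $X_t=D_j(k+t/2)$ are therefore defined for $t=-2,\dots,2$. Write $\langle X_t,X_{t'}\rangle=\psi_{t+t'}$. By (6),

$$\begin{aligned}16\|D_{j+1}(k/2)\|^2&=\psi_{-4}+4\psi_{-2}+6\psi_0+4\psi_2+\psi_4\\&=16\|X_0\|^2+4\|X_1-X_{-1}\|^2+\|X_2-X_{-2}\|^2\ \ge\ 16\mu^2 .\end{aligned}$$

Since $\rho_{j+1}(k/2)=2$, the pair $(j+1,k/2)$ is admissible, hence extremal.

Start from an extremal pair with $j\ge1$. At most one application of (i) or (iii) gives an extremal pair with $\rho\le3$. From such a pair at a positive level, (i) leads to $\rho=1$, and (ii) then gives an extremal pair one level lower, again with $\rho\le3$. We thus reach level zero, which proves the claim.

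*Step 2: summation.* To the interval $[2^jk,2^j(k+1)]$ attach the vector $A_j(k)=2^{-j}(v_{2^j(k+1)}-v_{2^jk})$. Then

$$A_j(k)-A_j(k-1)=2^jD_j(k),$$

$$A_{j+1}(k)-A_j(2k)=A_j(2k+1)-A_{j+1}(k)=2^{j-1}D_j(2k+1).$$

In each identity, the scalar factor is the distance by which the midpoint of the interval moves to the right.

Let $t=\ell(\lambda)-1$, so that $\lambda_t=1$. Starting from $A_0(0)=v_1-v_0$, pass through $A_1(0),\dots,A_t(0)$. Then, for $j=t-1,\dots,0$, pass from $A_{j+1}(\lambda_{j+1}-1)$ to $A_j(2\lambda_{j+1}-1)$, and on to $A_j(\lambda_j-1)$ if $\lambda_j$ is odd. This walk visits the first and the last interval of every level. Each move is to the right and uses a vector $D_j(k)$ with $\rho_j(k)\in\{1,2\}$.

By Step 1, the vector attached to a visited interval $[a,b]$ is within $M(a+b-1)/2$ of $v_1-v_0$. Equivalently,

$$\|v_b-v_a-(b-a)(v_1-v_0)\|\le M\left[\binom b2-\binom a2\right].$$

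The first intervals give the assertion for $2^j$. The interval $[2^{j+1}\lambda_{j+1},2^j\lambda_j]$ is either a point or the last interval of level $j$. Since $\lambda_{t+1}=0$, summing over these intervals gives the assertion for $2^j\lambda_j$. ∎

Now let $U$ be the bases (4), let $B\subseteq[-1,1]^p$ be a box, and let $L\in Q(B;U)^*$. The form $\langle f,f'\rangle_L=L(ff')$ is positive semidefinite on $\mathbb R[U_0]$. Denote its seminorm by $\|\cdot\|_L$.

If $f\in\mathbb R[U_i]$ with $i\ge1$, then $f$ and $\theta_if$ belong to $\mathbb R[U_0]$. Write $g_i=r^2-(\theta_i-\zeta_0)^2$, where $\zeta_0$ and $r$ are the center and the radius of the $i$th side of $B$. Then $L(g_if^2)\ge0$ reads $\|(\theta_i-\zeta_0)f\|_L\le r\|f\|_L$. The triangle inequality gives

$$\|(\theta_i-\zeta)f\|_L\le\max_{\theta\in B}|\theta_i-\zeta|\cdot\|f\|_L\qquad(\zeta\in\mathbb R,\ f\in\mathbb R[U_i]). \tag{7}$$

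For a point $z\in[-1,1]^p$, put $\delta=\theta-z$. Let $R_\gamma$ be $\theta^\gamma$ minus its first-order Taylor polynomial at $z$.

**Lemma 3:** In this setting, suppose that $|\delta_i|\le h_i$ on $B$ for all $i$, and put $\gamma\cdot h=\sum_i\gamma_ih_i$. Then

(a) $\|\theta^\gamma\|_L\le\|1\|_L$ for all $\gamma\in U_0$;

(b) $\|\theta^\gamma-z^\gamma\|_L\le2(\gamma\cdot h)\|1\|_L$ for every node $\gamma$;

(c) $|L(R_\gamma)|\le(\gamma\cdot h)^2L(1)$ for every node $\gamma$.

*Proof:* (a) Among the maximizers of $\|\theta^\gamma\|_L$ on $U_0$, take one of least degree. Suppose that $\gamma\ne0$, so that the maximum is positive. If $\gamma$ is a head or a unit vector, then $\gamma-e_i\in U_i$ for some $i$, and (7) with $\zeta=0$ shows that $\gamma-e_i$ is a maximizer. Otherwise $\gamma$ is interior to a segment, and Lemma 1(b) gives $\gamma\pm te_i\in U_0$ for some $i$ and $t>0$. Then

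$$\|\theta^\gamma\|_L^2=\langle\theta^{\gamma-te_i},\theta^{\gamma+te_i}\rangle_L$$

shows that $\gamma-te_i$ is a maximizer. Both cases contradict the choice of $\gamma$.

(b), (c) Both statements are trivial for $\gamma=0$. We use induction on $|\gamma|$. Let $\gamma$ be the head of $(\beta,i,\lambda)$, and put

$$v_a=z_i^{\lambda-a}\,\theta^\beta\theta_i^a,\qquad Z=v_\lambda-v_0-\lambda(v_1-v_0). \tag{8}$$

The product $\langle v_a,v_b\rangle_L$ depends only on $a+b$. If $1\le\rho_0(k)\le5$, then $k-1,k\in\Lambda'(\lambda)$ and

$$v_{k-1}-2v_k+v_{k+1}=z_i^{\lambda-k-1}\,\theta^\beta\theta_i^{k-1}\delta_i^2 .$$

Two applications of (7), followed by (a), bound the seminorm of this polynomial by $h_i^2\|1\|_L$. With $u=\lambda h_i$, Lemma 2 gives $\|Z\|_L\le\frac12u^2\|1\|_L$.

By (7) and (a), we also have $\|v_1-v_0\|_L\le h_i\|1\|_L$ and $\|v_\lambda-v_0\|_L\le2\|1\|_L$. Hence

$$\|v_\lambda-v_0\|_L\le\min\{2,\ u+u^2/2\}\,\|1\|_L\le2u\,\|1\|_L .$$

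Since $\theta^\gamma-z^\gamma=(v_\lambda-v_0)+z_i^\lambda(\theta^\beta-z^\beta)$, statement (b) follows.

For (c), use the identity

$$R_\gamma=Z+z_i^\lambda R_\beta+\lambda z_i^{\lambda-1}\delta_i(\theta^\beta-z^\beta). \tag{9}$$

Apply the Cauchy–Schwarz inequality to $\langle1,Z\rangle_L$ and to $\langle\delta_i,\theta^\beta-z^\beta\rangle_L$. Since $\|\delta_i\|_L\le h_i\|1\|_L$, we obtain

$$|L(R_\gamma)|\le\bigl[\tfrac12u^2+(\beta\cdot h)^2+2u(\beta\cdot h)\bigr]L(1)\le(\gamma\cdot h)^2L(1).\qquad∎$$

**Proposition 1:** Let $U$ be the bases (4), and fix $x$. Let $z$ be a vertex of a box $B$, and let $s_i\in\{\pm1\}$ and $h_i>0$ satisfy $0\le s_i(\theta_i-z_i)\le h_i$ on $B$. Put $z^{(i)}=z+p\,h_is_ie_i$, and choose $b_i\ge\max\{|z_i|,|z_i^{(i)}|\}$. Suppose that $F(x,\cdot)\succeq\varepsilon I$ at $z,z^{(1)},\dots,z^{(p)}$, where

$$\varepsilon\ge\Bigl(1+\frac p2\Bigr)\sum_{\alpha\in S}\|F_\alpha(x)\|\;b^\alpha\Bigl(\sum_i\frac{\alpha_ih_i}{b_i}\Bigr)^2. \tag{10}$$

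Then $F(x,\cdot)\in Q^m(B;U)$.

*Proof:* By (Q4) we may assume that all $b_i=1$. Then $B$ and the points $z^{(i)}$ lie in $[-1,1]^p$. We suppress $x$ and put

$$\omega=\sum_\alpha\|F_\alpha\|(\alpha\cdot h)^2,\qquad\omega_i=\sum_\alpha\|F_\alpha\|\alpha_i^2h_i^2 .$$

Then $\sum_i\omega_i\le\omega$. Let $T$ be the first-order Taylor polynomial of $F$ at $z$. Lemma 3(c) and (Q2) give $(\alpha\cdot h)^2\pm R_\alpha\in Q(B;U)$ for $\alpha\in S$. By (Q1),

$$F-T+\omega I\in Q^m(B;U). \tag{11}$$

Put $\varepsilon_i=\varepsilon-p^2\omega_i/2$. Clearly $T(z)\succeq\varepsilon_iI$, and Taylor's theorem along the $i$th axis gives $T(z^{(i)})\succeq\varepsilon_iI$.

The affine function $\mu_i=s_i\delta_i/(ph_i)$ takes values in $[0,1/p]$ on $B$. By (Q3) and (Q1), the cone $Q^m(B;U)$ therefore contains

$$\sum_{i=1}^p\Bigl[\bigl(\tfrac1p-\mu_i\bigr)\bigl(T(z)-\varepsilon_iI\bigr)+\mu_i\bigl(T(z^{(i)})-\varepsilon_iI\bigr)\Bigr]=T-\Bigl(\varepsilon-\frac p2\sum_i\omega_i\Bigr)I .$$

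By (10), the last parenthesis is at least $\omega$. Hence $T-\omega I\in Q^m(B;U)$. Adding (11) completes the proof. ∎

*Proof of Theorem 1.* It suffices to treat the bases (4). Put $x=x^*+(\varepsilon/\eta)(\bar x-x^*)$. Then $F(x,\cdot)\succeq\varepsilon I$ on $\Theta$. By convexity, $\sum_{\alpha\ne0}|\alpha|^q\|F_\alpha(x)\|\le\kappa_q$. Since $c^{\mathrm T}x-v_{\rm opt}$ equals the asserted bound, it remains to show that $x$ is feasible for $P(\Delta)$.

Let $B\in\Delta$ have side lengths $h_i$. In both cases of the theorem, $ph_i\le w/2$. If $[a,a']\subseteq[A,A']$ are the $i$th sides of $B$ and $\Theta$, then $(A'-a)+(a'-A)\ge w$. Choose $(z_i,s_i)=(a,1)$ if $A'-a\ge w/2$, and $(z_i,s_i)=(a',-1)$ otherwise. All the points $z^{(i)}$ then belong to $\Theta$, and only (10) has to be checked.

In case (a), take $b_i=1$ and use $h_i\le2\,\overline{\rm rad}\,\Delta$.

In case (b), put $t_i=1-\max_B|\theta_i|$, and choose $b_i$ as follows.

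- If $t_i\le1/d$, take $b_i=1$. Then $h_i/b_i\le2\tau/d$.
- If $t_i>1/d$, then $h_i\le2\tau t_i$, and $ph_i\le t_i/2$ because $w\le2$. We may take $b_i=1-t_i/2\ge1/2$. Then $h_i/b_i\le8\tau(1-b_i)$.

With $u=\sum_i\alpha_i(1-b_i)\ge0$, it follows that

$$b^\alpha\Bigl(\sum_i\frac{\alpha_ih_i}{b_i}\Bigr)^2\le e^{-u}(8u+2)^2\tau^2\le256\,e^{-7/4}\tau^2<46\,\tau^2 .$$

The term $\alpha=0$ contributes nothing, so (10) holds. In both cases Proposition 1 gives $F(x,\cdot)\in Q^m(B;U)$. ∎

### D. Proof of exactness

In this subsection, $U$ and the nodes refer to the enlarged skeleton. For $z\in\Theta$, let $\tilde R_\gamma$ be $\theta^\gamma$ minus its second-order Taylor polynomial at $z$.

**Lemma 4:** For each $z\in\Theta$ there is a constant $C$ with the following property. If $0<h\le1$ and $B$ is a box in $\Theta\cap(z+[-h,h]^p)$, then

$$Ch|\delta|^2\pm\tilde R_\gamma\in Q(B;U^+)\qquad\text{for every node }\gamma .$$

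*Proof:* Let $L\in Q(B;U^+)^*$, with its seminorm on $\mathbb R[U_0^+]$, and put $\sigma=L(|\delta|^2)^{1/2}$. By (Q2), we have to show that $L(\tilde R_\gamma)=O(h\sigma^2)$, where the implied constants do not depend on $L$, $B$ or $h$.

The functional $f\mapsto L(\delta_i^2f)$ belongs to $Q(B;U)^*$. Applying Lemma 3 to it gives

$$\|\delta_i\theta^\gamma\|_L\le\sigma\quad(\gamma\in U_0),\qquad\|\delta_i(\theta^\beta-z^\beta)\|_L\le2|\beta|h\sigma\quad(\beta\text{ a node}).$$

For a segment $(\beta,i,\lambda)$ and $1\le\rho_0(k)\le5$, inequality (7) now yields

$$\|\theta^\beta\theta_i^{k-1}\delta_i^2\|_L\le h\sigma. \tag{12}$$

Lemma 2 thus applies to the vectors (8) with $M=h\sigma$. By (9) and induction, $\|R_\gamma\|_L=O(h\sigma)$ for every node $\gamma$.

Let $H_\gamma=\theta^\gamma-z^\gamma-R_\gamma$ be the linear Taylor term, so that $\|H_\gamma\|_L=O(\sigma)$. Multiplying the expansions of $\theta^\alpha$ and $\theta^\beta$ gives

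$$\tilde R_{\alpha+\beta}=z^\beta\tilde R_\alpha+z^\alpha\tilde R_\beta+H_\alpha R_\beta+R_\alpha H_\beta+R_\alpha R_\beta .$$

This yields a product rule. Suppose that $\alpha,\beta\in U_0$ both satisfy $\|R\|_L=O(h\sigma)$ and $L(\tilde R)=O(h\sigma^2)$. Then $L(\tilde R_{\alpha+\beta})=O(h\sigma^2)$.

Consider first a segment $(0,i,\lambda)$ with $z_i\ne0$. Here $v_a-v_0-a(v_1-v_0)=z_i^{\lambda-a}R_{ae_i}$, so $\|R_{ae_i}\|_L=O(h\sigma)$ for all $a\in\Gamma(\lambda)$. Every element of $\Gamma(\lambda)$ greater than one is a sum of two smaller elements. Indeed, $2^{j+1}=2^j+2^j$, and $2^j\lambda_j-2^{j+1}\lambda_{j+1}\in\{0,2^j\}$. Starting from $\tilde R_{e_i}=0$, the product rule gives $L(\tilde R_{\lambda e_i})=O(h\sigma^2)$.

If $z_i=0$, then $\tilde R_{\lambda e_i}=0$ for $\lambda\le2$. For $\lambda\ge3$, inequality (12) with $k=\lambda-2$ gives

$$|L(\tilde R_{\lambda e_i})|=|\langle\delta_i,\theta_i^{\lambda-3}\delta_i^2\rangle_L|\le h\sigma^2 .$$

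Finally, every head has the form $\beta+\lambda e_i$, where $\beta$ is a node and $(0,i,\lambda)$ is a segment. Induction on the degree and the product rule finish the proof. ∎

*Proof of Theorem 2.* Fix $z\in\Theta$. We use the notation of Assumption 2, allowing $\ker G(z)=\{0\}$. Let $B$ and $h$ be as in Lemma 4, and let $T$ be the second-order Taylor polynomial of $G$ at $z$. By Lemma 4 and (Q1),

$$G-T+C'h|\delta|^2I\in Q^m(B;U^+), \tag{13}$$

with $C'$ independent of $B$ and $h$.

Write $y\in\mathbb R^m$ as $y_0+y_1$, with $y_0\in\ker G(z)$ and $y_1\perp\ker G(z)$. Put $\xi_i=\delta_iy_0$ and $\zeta_i=\delta_iy_1$. For $i\notin\mathcal I$ we have $y_0^{\mathrm T}G_iy_0=0$, because $y_0^{\mathrm T}Gy_0$ attains its minimum over $\Theta$ at $z$. Hence $y^{\mathrm T}Ty=\sum_{i\in\mathcal I}\delta_i\,y_0^{\mathrm T}G_iy_0+q_0$, where

$$q_0=y_1^{\mathrm T}G(z)y_1+\sum_i(2\xi_i+\zeta_i)^{\mathrm T}G_iy_1+\sum_{i,k}(\xi_i+\zeta_i)^{\mathrm T}G_{ik}(\xi_k+\zeta_k).$$

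Define a symmetric polynomial matrix $W$ by

$$y^{\mathrm T}Wy=\sum_{i\in\mathcal I}\Bigl(s_i\delta_i-\frac{\delta_i^2}h\Bigr)s_i\,y_0^{\mathrm T}G_iy_0+\sum_{i=1}^p\Bigl(h-\frac{\delta_i^2}h\Bigr)|y_1|^2 .$$

The factors in parentheses are nonnegative on $B$. So $W\in Q^m(B;U^+)$ by (Q3), (Q1) and Assumption 2(a). Moreover,

$$y^{\mathrm T}(T-W-C'h|\delta|^2I)y=q_0+h^{-1}q_1-hq_2, \tag{14}$$

where

$$q_1=\sum_{i\in\mathcal I}s_i\,\xi_i^{\mathrm T}G_i\xi_i+\sum_i|\zeta_i|^2,\qquad q_2=p|y_1|^2+C'\sum_i\bigl(|\xi_i|^2+|\zeta_i|^2\bigr).$$

Regard $q_0,q_1,q_2$ as quadratic forms in independent variables $\xi_i\in\ker G(z)$ and $y_1,\zeta_i\perp\ker G(z)$. By Assumption 2(a), the form $q_1$ is positive semidefinite. It vanishes exactly when $\zeta_i=0$ for all $i$ and $\xi_i=0$ for $i\in\mathcal I$. On this subspace $q_0$ is positive definite, because its $y_1$-block is positive definite and the Schur complement is the matrix in Assumption 2(b).

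By Finsler's lemma, $q_0+tq_1$ is positive definite for some $t>0$. The right-hand side of (14) is therefore positive definite for a sufficiently small $h=h_z$, which does not depend on $B$. It is then a sum of squares of linear forms in $(y_1,\xi,\zeta)$. Each such form is linear in $y$ and affine in $\theta$. Hence $T-W-C'h|\delta|^2I\in Q^m(B;U^+)$.

Adding $W$ and (13) shows that $G\in Q^m(B;U^+)$ for every box $B\subseteq\Theta\cap(z+[-h_z,h_z]^p)$. The open cubes $z+(-h_z,h_z)^p$ cover the compact set $\Theta$. By the Lebesgue number lemma, every sufficiently small box in $\Theta$ lies in one of them. Thus $x^*$ is feasible for $P(\Delta)$ whenever $\overline{\rm rad}\,\Delta$ is small enough. ∎

### E. Proof of the lower bounds

*Proof of Theorem 3.* Suppose that $x-\sum_{\alpha\in S\setminus\{0\}}\theta^\alpha\in Q(B;U)$ for a box $B\subseteq[0,1]^p$. Let $X$ be the $N\times p$ matrix whose rows are the nonzero elements of $\bigcup_iU_i$.

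A *label* is a row vector $(a,\epsilon)$, where $a\in\mathbb Z_+^N$ has entry sum at most two and $\epsilon\in\{0\}\cup\{e_i,2e_i:1\le i\le p\}$. Its *value* is $aX+\epsilon$. There are at most $(N+1)^2(2p+1)$ labels, each of norm at most $\sqrt8$. Every exponent occurring in an element of $Q(B;U)$ is a value. Each $\alpha\in S$ is therefore the value of some label $(a_\alpha,\epsilon_\alpha)$.

A *relation* is a difference of two labels with the same value. It has norm at most $4$, since labels are nonnegative. Choose relations that form a basis of the span of all relations, and make them the rows of a matrix $[A\ \ E]$. Since $AX+E=0$, the matrix $A$ has full row rank $r\le N$.

Let $\phi\in\ker A$. The rule $\Phi(aX+\epsilon)=a\phi$ is then well defined on values. Take an interior point $z$ of $B$; its coordinates are positive. For $t\in\mathbb R$, put $L_t(\theta^\gamma)=z^\gamma e^{t\Phi(\gamma)}$ when $\gamma$ is a value, and $L_t(\theta^\gamma)=0$ otherwise. For $f=\sum_\beta f_\beta\theta^\beta\in\mathbb R[U_i]$,

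$$L_t(g_if^2)=g_i(z)\Bigl(\sum_\beta f_\beta z^\beta e^{t\Phi(\beta)}\Bigr)^2\ge0 .$$

Hence $x\ge\sum_{\alpha\in S\setminus\{0\}}z^\alpha e^{t\,a_\alpha\phi}$ for all real $t$, which forces $a_\alpha\phi=0$.

As $\phi\in\ker A$ was arbitrary, $a_\alpha=y_\alpha A$ for a unique row vector $y_\alpha$. Using $AX+E=0$, we obtain

$$(a_\alpha,\epsilon_\alpha)-y_\alpha[A\ \ E]=(0,\alpha). \tag{15}$$

(a) Append to $[A\ \ E]$ the labels of the $k$ elements of $S$ that index the rows of $\Sigma$. Keep $r$ columns that form a nonsingular submatrix $A_0$ of $A$, together with the $k$ columns that index $\Sigma$. By (15), the resulting square matrix has determinant $\det A_0\det\Sigma$. Since $A_0$ is integral, $|\det A_0|\ge1$. Hadamard's inequality gives $|\det\Sigma|\le4^N8^{k/2}$.

(b) After adding monomials if necessary, we may assume that $X$ has exactly $N$ rows. By (15), the support is determined, without reference to $X$, by at most $N$ relations and $s$ labels. After padding with zero relations, it is therefore determined by a list of $2N+s$ labels. Counting these lists proves (b).

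(c) We use the known obstruction at a corner of the box; compare [2]. Suppose that $\theta_1\theta_2=\sigma_0+\sum_i\theta_i(1-\theta_i)\sigma_i$ with SOS polynomials $\sigma_i$. Then $\sigma_0(0)=0$, so $\sigma_0$ has no linear terms. Comparing linear terms gives $\sigma_i(0)=0$, so every $\sigma_i$ vanishes to second order at $0$. The quadratic part of $\sigma_0$ is thus $\theta_1\theta_2$, which is impossible because that part is positive semidefinite.

By (Q2), there is consequently $C>0$ such that $x+\theta_1\theta_2\in Q([0,1]^p;U)$ implies $x\ge C$. A division into equal cubes contains $[0,h]^p$ with $h=2\,\overline{\rm rad}\,\Delta$. By (Q4), feasibility on this cube requires $x\ge Ch^2$, whereas $v_{\rm opt}=0$. ∎

## IV. Example

We raise the degree in the example of [6]. For $\nu=2^k$ with $k\ge4$, minimize $x$ subject to

$$x+5\theta_1^{2\nu}\theta_2^\nu+5\theta_1^\nu\theta_2^{2\nu}-9\theta_1^\nu\theta_2^\nu\ge0,\qquad\forall\theta\in[0,1]^2 .$$

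This example is chosen so that everything can be checked by hand, and no solver was used. The substitution $u_i=\theta_i^\nu$ shows that $v_{\rm opt}=1.08$. At the optimum, the constraint has a single zero, at $u_1=u_2=0.6$, where its Hessian is positive definite. Assumptions 1 and 2 hold.

Take the skeleton with the four segments

$$(0,0)\to(\nu,0),\qquad(\nu,0)\to(\nu,\nu),\qquad(\nu,\nu)\to(2\nu,\nu),\qquad(\nu,\nu)\to(\nu,2\nu).$$

The corresponding arborescence has $4\nu+1$ vertices. The bases (2) have $|U_0|=8\nu+2$ and total size $16\nu+4$. The set $\Lambda(2^k)$ has $14k-40$ nonzero elements, so the bases (4) have $|U_0|=56k-158$, $|U_1|=24$ and $|U_2|=25$. Table I compares the two choices, to which the same bound of Theorem 1 applies.

TABLE I. Total number of monomials in the bases

| $\nu$ | Bases (2) of [6] | Bases (4) |
|---|---|---|
| $2^5$ | 516 | 171 |
| $2^{10}$ | 16,388 | 451 |
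| $2^{20}$ | 16,777,220 | 1,011 |

## V. Conclusion

For strictly feasible robust SDPs with an attained optimum, monomial bases of size $O(\ell(S)+p)$ give a region-dividing SOS approximation with an error of second order. Under Assumption 2, a further factor $O(p)$ in size makes the approximation exact on all sufficiently fine divisions.

The lower bounds concern monomial bases, not arbitrary SDP formulations, and they leave a logarithmic gap for typical supports with many terms. An explicit value of $r_0$ in Theorem 2 and the numerical conditioning of the proposed bases remain to be studied.
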